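# Simplicity Bias at Vanishing Margins: Exact Thresholds for SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. [1] studied simplicity bias (SB) on data in which a linear coordinate and one or more "slab" coordinates each determine the label. Their theorem shows that a ReLU network ignores the slab. It covers one slab, a linear coordinate of unit margin, $\Omega(d^2)$ samples and the first few gradient steps. We analyze the same network throughout training and determine how small the linear margin can be.

(i) On their linear–slab–noise data, SB under small-step SGD holds down to margin $1/\sqrt{\log d}$.

(ii) On the datasets of their experiments, which have $d$ slabs, it holds down to an explicit multiple of $\sqrt{\log d/d}$. If the class-conditional slab distributions first differ in moment $p\ge4$, the threshold has order $(\log d/d)^{(p-2)/4}$.

(iii) For these datasets the thresholds are exact, including their constants, at subpolynomial width. Below them, SGD starts to learn the slabs.

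(iv) Above the threshold, SB lasts for superpolynomially many steps, and forever for bounded data and small initialization. At constant margin, $\tilde O(d)$ samples suffice and $\Omega(d)$ are necessary.

## 1 Introduction

A network trained on several fully predictive features often uses only the simplest. In the experiments of Shah et al. [1], one linear coordinate is preferred to hundreds of slab coordinates, which together separate the classes much more widely. Their theorem treats a single slab whose scale equals that of the linear coordinate. They also assert that the bias survives a much smaller linear margin, but do not quantify or prove this.

Small margins are the informative case, because SB then gives up the most robustness. We ask how small the margin must be before SGD turns to the slabs.

**Datasets.** We use the two families of [1] and give the linear coordinate a scale $\gamma$. LSN has one 3-slab coordinate and Gaussian noise. LMS has $d$ slab coordinates. The complexity of a slab is measured by the first order $p$ at which its class-conditional moments differ, and $\kappa$ denotes that difference.

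**Results.** For width $k$ and a linear coordinate equal to $\pm\gamma$, the critical margins are as follows.

| Complex features | $\gamma_*^2$ |
|---|---|
| One 3-slab (LSN) | $\dfrac{1}{\log d}$ |
| $d$ 5-slabs or 7-slabs | $\dfrac{2\lvert\kappa\rvert}{3\sqrt{2\pi e}}\cdot\dfrac{\log(dk)}{d}$ |
| $d$ slabs of order $p\ge4$ | $\Theta\big((\log(dk)/d)^{(p-2)/2}\big)$ |

**Implications.** On 5-slab data, SGD can settle on a classifier of margin $O(\sqrt{\log d/d})$ although the classes are $\Omega(\sqrt d)$ apart. With more complex slabs, the ratio of these distances exceeds any given power of $d$.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main theorem and Section 5 its converse. The proofs are in the appendices.

## 2 Related Work

**Simplicity bias.** Morwani et al. [2] allow many complex features in infinitely wide networks. Their rich-regime theorem assumes that gradient flow converges and requires linear margin at least 1, with slabs at $\pm1$. Their lazy-regime theorem requires margin at least 7. Lyu et al. [3] prove convergence to a linear classifier for leaky ReLU networks on symmetric separable data. Maennel et al. [4] and Tsoy and Konstantinov [5] relate the features learned from small initialization to extrema of a single-neuron objective. We use that objective too, but our results concern finite-width SGD at margins that vanish with the dimension.

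**Feature reliance.** The closest dynamical result is by LaBonte and Muthukumar [6], building on Glasgow [7]. They show that a unit-size linear shortcut suppresses one XOR feature for $O(\eta^{-1}\log d)$ steps of size $\eta$, with as few as $\tilde O(d)$ samples. They train both layers and allow a slightly noisy shortcut, neither of which we do. Our proof shares their division into two phases and their use of Lindeberg replacement with coordinatewise weight bounds. The exact margin thresholds, the $d$ competing features and the unbounded training horizon are new here.

**High-dimensional SGD.** The equation $\dot r\propto r^{p-1}$ for the overlap with an order-$p$ feature underlies the information exponent of Ben Arous et al. [8]. Ren et al. [9] obtain sharp transition times from the largest initial overlaps and the gaps between them, an idea we use in Lemma 6. Bardone and Goldt [10] study signals carried by different cumulants, with the mean signal set to zero in their theorems. Our bound on the number of updates is a perceptron argument, as in Brutzkus et al. [11].

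## 3 Preliminaries: Setup and Metrics

**Setting.** Inputs are $x=(x_0,z)\in\mathbb R\times\mathbb R^d$ and labels $y=\pm1$ are uniform. The network is
$$f(x)=\frac1k\sum_{j=1}^k s_j\,\mathrm{ReLU}(w_j\cdot x),\qquad w_j=(u_j,v_j)\in\mathbb R\times\mathbb R^d .$$
The signs $s_j=\pm1$ are fixed, and each sign occurs at least $k/3$ times. The entries of $w_j(0)$ are independent $\mathcal N(0,\alpha^2/d)$. SGD on the hinge loss draws a fresh batch of $n\ge1$ samples at each step:
$$w_j\leftarrow w_j+\frac{\eta s_j}{n}\sum_{(x,y)}\mathbf 1\{yf(x)<1\}\,\mathbf 1\{w_j\cdot x>0\}\,yx. \tag{1}$$
The vectors $w_j/\sqrt k$ follow the algorithm of [1] with step size $\eta$. The initialization used there is $\alpha=\log^{-2}d$.

Throughout, $d\to\infty$ and $\alpha\le\log^{-2}d$. For an arbitrary constant $A$, we assume $\gamma\le A$ and $k,n,1/\eta,1/\alpha\le d^A$. Unless stated otherwise,
$$\eta\le\nu:=\frac{\alpha}{\sqrt d\log d},\qquad \frac\eta n\le\frac{\alpha^4\gamma^2}{d\log^3d}. \tag{2}$$
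Constants $c,C>0$ depend only on $A$, the one-dimensional laws below, and the fixed parameters of the statement at hand.

**Metrics.** Following [1], the *linear-randomized* accuracy is measured after replacing $x_0$ by an independent draw from its marginal. The *slab-randomized* accuracy does the same to $z$. We write $\mathbb E_{\rm rand}$ for expectation under the slab-randomized distribution.

### 3.1 Datasets

The linear coordinate is $x_0=\gamma y\xi$. Here $\xi$ is independent of $(y,z)$ and has a fixed law on $[\xi_0,1]$, with $\xi_0>0$ and mean $\mu$. The set $I$ indexes the slabs.

- **LSN.** The coordinate $z_1$ is a uniform sign if $y=1$ and is $0$ if $y=-1$. The others are independent standard Gaussians. Put $I=\{1\}$, $p=2$ and $\kappa=1$.
- **LMS.** Given $y$, the $z_i$ are i.i.d. with law $P_y$. The laws $P_+\ne P_-$ are fixed and symmetric, with bounded support, variance one and densities of bounded variation. Put $I=[d]$, and let $p$ be the least integer with $\kappa:=\mathbb E_+z_1^p-\mathbb E_-z_1^p\ne0$. Thus $p$ is even and at least 4.

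After rescaling, LMS-5 and LMS-7 of [1] are LMS datasets with $p=4$ and $\xi$ uniform on $[0.1,1]$. Fully predictive slabs exist for every even $p$ (Lemma 5). Rotating the data does not affect our results, apart from rotating the weights.

**Critical margin.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$h(\theta)=\frac{\kappa\,\mathbb E\,\varphi^{(p-2)}(\theta\xi)}{2(p-1)!},\qquad \Psi(\theta)=\frac2\mu\int_0^\theta h,\qquad \Psi_*=\sup_{\theta\ge0}|\Psi(\theta)|.$$
With $m_*=\sqrt{2\log(dk)/d}$, set
$$\gamma_*^2=\frac{2\Psi_*}{\log d}\quad\text{(LSN)},\qquad\qquad \gamma_*^2=(p-2)\Psi_*m_*^{p-2}\quad\text{(LMS)}. \tag{3}$$
Taking $\xi\equiv1$ gives the table in Section 1.

Let $\theta^\circ\in(0,\infty]$ be the first positive zero of $h$. A dataset is *regular* if $\Psi_*=|\Psi(\theta^\circ)|$. By Lemma 5, LSN, LMS-5, LMS-7 and all datasets with $\xi\equiv1$ are regular.

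## 4 Simplicity Bias Persists at Vanishing Margins

### 4.1 Above the threshold, SGD ignores every slab

**Theorem 1.** *Fix $\varepsilon_0>0$ and let $\gamma\ge(1+\varepsilon_0)\gamma_*$. Put $t_1=\lfloor1/(2\eta\gamma^2)\rfloor$ and $T=\exp(c/\alpha^2)$. With probability at least $1-d^{-c}$, the following hold.*

*(a) For every unit $j$ and every $t\le T$,*
$$\|v_j(t)\|_\infty\le C\,\Gamma\alpha\sqrt{\frac{\log d}{d}},\qquad \|v_j(t)\|\le3\alpha .$$
*Here $\Gamma=1$ on LMS, and $\Gamma=\exp\big((\Psi_*+o(1))/\gamma^2\big)\le d^{1/2-c}$ on LSN.*

*(b) For every $j$ and $t_1\le t\le T$, we have $c\le\gamma s_ju_j(t)\le C$.*

*(c) For $t_1\le t\le T$, the standard and slab-randomized accuracies are within $e^{-c/\alpha^2}$ of $1$. The linear-randomized accuracy is within $e^{-c/\alpha^2}$ of $1/2$.*

*(d) At most $Cnt_1$ of the samples drawn before time $T$ have nonzero loss.*

*On LMS with $\alpha\le c/\sqrt d$, one may take $T=\infty$. The three accuracies are then exactly $1$, $1$ and $1/2$, and SGD makes finitely many updates.*

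**Remarks.** Take LSN with $\gamma=1$, $\xi\equiv1$ and $\alpha=\log^{-2}d$, as in [1]. Then $O(d\log^{11}d)$ samples suffice in place of $\Omega(d^2)$, and the conclusion holds for $\exp(c\log^4d)$ steps. The width may be any polynomial in $d$, where [1] allows about $d^2$. In the normalization of [1], the slab weights are $O(1/(\sqrt{dk}\log^{3/2}d))$ and the noise weights have norm $O(1/(\sqrt k\log^2d))$. For general $\gamma$, the sample size is $\tilde O(d/\gamma^4)$.

The theorem also quantifies the loss of robustness. By the proof of (c), adding $2\gamma$ to $x_0$ makes the network label almost every input $+1$. On LMS with separated slabs, points of opposite classes are $\Omega(\sqrt d)$ apart.

### 4.2 Other losses, large steps and sample size

**Proposition 1 (logistic loss).** *Replace the hinge loss by $2\log(1+e^{-yf})$ and assume also $\alpha\le\gamma^2/d$. Then parts (a) and (c) of Theorem 1 hold with $\log^4d$ in place of $1/\alpha^2$.*

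The next statement covers the few-step, large-batch regime of [1]. It also shows that a large first step can strengthen SB, so the converse in Section 5 needs small steps.

**Proposition 2 (large steps).** *On LSN, replace (2) by*
$$\frac{\log^2d}{\sqrt d}\le\gamma^2\le1,\qquad \frac{\alpha\log d}{\gamma^2}\le\eta\le\frac12,\qquad n\ge\frac{d\log d}{\alpha^2\gamma^2}.$$
*With probability $1-d^{-c}$, for $1\le t\le t_1$, the test error is $d^{-\omega(1)}$ and every unit satisfies*
$$\gamma s_ju_j=(1+o(1))\frac{\mu\gamma^2\eta t}2,\qquad |v_{j1}|\le C\eta\sqrt{\frac{\log d}d},\qquad \|v_j\|\le C\alpha+C\eta\sqrt{\frac{\log d}d}.$$

Near-linear sample size cannot be improved, for a reason related to Ng's lower bound for rotation-invariant learners [12].

**Proposition 3.** *Given at most $d/16$ samples from LSN, with probability $1-e^{-cd}$ no sequence of gradient steps on them produces a unit with $\|v_j\|\le3\alpha$ and $\gamma|u_j|\ge c$.*

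## 5 Below the Threshold, Simplicity Bias Breaks

**Theorem 2.** *Consider a regular dataset with $\gamma=\lambda\gamma_*$ for a fixed $\lambda\in(0,1)$. Let $k=d^{o(1)}$ and $\eta\le\alpha^4d^{-30p}$. With probability $1-o(1)$, the following hold.*

*(a) There is a first time $t_*\le t_1$ at which $\max_j\|v_j\|\ge\log^{-2/3}d$.*

*(b) If $\alpha\le\gamma^2\log^{-3/4}d$, which always holds on LSN, then at time $t_*$*
$$0<\mathbb E_{\rm rand}[yf(x)]\le(1-c)\,\mathbb E[yf(x)].$$

These step sizes satisfy (2), and $\log^{-2/3}d\gg\alpha$. Hence the constant in (3) cannot be lowered in Theorem 1. Part (b) shows that the growth is useful for prediction: a constant fraction of the network's mean margin comes from the slabs.

## 6 Conclusion and Discussion

For small-step SGD on these datasets, formula (3) gives the linear margin at which slabs begin to be learned. Each additional matched even moment lowers the threshold by a factor of about $\sqrt d$.

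**What remains open?** Theorem 2 describes a time during training and does not identify the final classifier below the threshold. We also keep the output layer fixed and the initialization small, as in the theorem of [1]. Competition between two nonlinear features is not treated.

# Appendices

## A Proof of Theorem 1

**Proof sketch.** While every sample has positive loss, the units evolve separately. As a unit's linear weight grows, its ReLU kink moves out of the data and its slab gradient dies off. The slab weights therefore have a limited opportunity to grow, measured by $\Psi_*/\gamma^2$. Lemma 1 shows that this is insufficient above the threshold. Afterwards each unit is active on one class only, and Lemma 2 shows that the slab weights remain small.

**Notation.** For a single unit we drop $j$ and write
$$b=\gamma u,\quad \rho=\|v\|,\quad \hat v=\frac v\rho,\quad \theta=\frac{sb}\rho,\quad m=\max_{i\in I}|\hat v_i|,\quad M=\sum_{i\in I}\hat v_i^p,\quad \bar\theta_t=\frac{\mu\gamma^2\eta t}{2\alpha}.$$
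Note that $M\le\min(m^2,m^{p-2})$. The symbol $\Delta$ denotes a one-step increment. Define
$$G(w)=\mathbb E[y\,\mathrm{ReLU}(w\cdot x)],\qquad \nabla G(w)=\mathbb E[y\mathbf 1\{w\cdot x>0\}x],\qquad K=G-\mu b/2 .$$

The *decoupled process* is (1) with the factor $\mathbf 1\{yf<1\}$ removed, run on the same samples. It satisfies
$$w(t)=w(0)+\eta s\sum_{t'<t}\nabla G(w(t'))+N(t) \tag{4}$$
for a martingale $N$. In both processes, each step increases $sb$ by an amount in $[0,\eta\gamma^2]$.

Fix $\varepsilon\in(0,1)$. By Gaussian concentration and the sub-Gaussian Azuma and Hoeffding inequalities, the decoupled process has the following properties with probability $1-d^{-c}$, for all units and all $t\le t_1$.

- **(E1)** $\rho(0)=(1+o(1))\alpha$, $\ \|w(0)\|_\infty\le(1+\frac{\varepsilon}{4p})\alpha m_*$, and $\sum_i|v_i(0)|^r\le C\alpha^rd^{1-r/2}$ for $r\in\{p,2p-2\}$.
- **(E2)** $\|N(t)\|_\infty\le C\sqrt{\eta\log d/(n\gamma^2)}\le C\alpha\nu$.
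- **(E3)** $|v(t)\cdot z|\le C\rho(t)\sqrt{\log d}$ for each sample in batch $t$.

Up to time $t_1$ we have $|b|\le\frac12+o(1)$. By (E3), $|f|<1$ on the current batch as long as every unit has $\rho<\log^{-2/3}d$. The two processes therefore agree up to and including the earlier of $t_1$ and the first time this bound on $\rho$ fails.

*Proof of Theorem 1.* Apply Lemma 1 with $1-\varepsilon=(1+\varepsilon_0)^{-2}$. It gives (a) up to time $t_1$, shows that the processes agree until then, and yields $sb(t_1)=\mu/4+o(1)$ and $\rho(t_1)=(1+o(1))\alpha$. Lemma 2 then gives (a), (b) and (d).

For (c), draw a fresh $z$ from either class. With probability at least $1-2ke^{-c/\alpha^2}$, all units have $|v_j\cdot z|\le\mu\xi_0/10$. This holds surely on LMS when $\alpha\le c/\sqrt d$. Since $s_jb_j\ge\mu/5$, the active units are then exactly those with $s_j=\operatorname{sign}x_0$. Hence $\operatorname{sign}f(x)=\operatorname{sign}x_0$. ∎

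### A.1 Proof by Induction

The first lemma is deterministic.

**Lemma 1.** *Let $\gamma\ge c\gamma_*$ and assume (E1). Suppose that, up to some time, (4) holds with $\|N\|_\infty\le C\nu$ and*
$$s\Psi(\bar\theta_t)\le(1-\varepsilon)(\gamma/\gamma_*)^2\Psi_* . \tag{5}$$
*Then, uniformly up to that time, $m=o(1)$ and*
$$sb=\alpha\big[(1+o(1))\bar\theta_t+o(1)\big],\qquad \|v-v(0)\|\le\frac{C\alpha}{\log d},\qquad \|v\|_\infty\le C\Gamma\alpha\sqrt{\frac{\log d}d}.$$

*Proof.* The induction hypothesis at all times before $t$ is
$$\|v-v(0)\|\le\frac{\alpha}{\sqrt{\log d}},\qquad \|v\|_\infty\le\frac5\varepsilon\alpha m_*\ \ \text{(LMS)},\qquad m\le d^{-\varepsilon/4}\ \ \text{(LSN)}.$$
At those times $\rho=(1+o(1))\alpha$ and Lemma 3 applies. Equation (8) gives the claim about $sb$, so $\theta=(1+o(1))\bar\theta+o(1)$.

Put $e_t=\exp(-c'\bar\theta_t^2)$ with $c'$ small. Both $h$ and $h'$ have Gaussian decay. Hence $h(\theta_t)=h(\bar\theta_t)+o(1)e_t$, and the factors $e^{-c\theta_t^2}$ in Lemma 3 are $O(e_t)$. Comparing sums with integrals gives
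$$\frac\eta\alpha\sum_{t'<t}h(\bar\theta_{t'})=\frac{\Psi(\bar\theta_t)}{\gamma^2}+O\Big(\frac\eta\alpha\Big),\qquad \frac\eta\alpha\sum_{t'}e_{t'}\le\frac C{\gamma^2}. \tag{6}$$

*LMS.* Let $\beta_t=(\eta/\alpha)m_*^{p-2}e_t$. By (3) and (6), $\sum\beta_t\le C$ and $\max\beta_t=o(1)$. By (9), the drift of $v_i$ is at most $C\beta_t|v_i|$ in absolute value. The discrete Grönwall inequality gives $|v_i|\le C(|v_i(0)|+\nu)$. With (E1), this implies
$$M\le Cd^{1-p/2}\le\frac{Cm_*^{p-2}}{\log d},$$
$$\|\nabla_vG\|\le Ce_t\Big[\Big(\sum_i\hat v_i^{2p-2}\Big)^{1/2}+M+m^{p-1}\Big]\le Ce_t\,d^{1-p/2}.$$
Consequently $\|v(t)-v(0)\|\le C\alpha d^{1-p/2}/\gamma^2+C\sqrt d\,\nu\le C\alpha/\log d$.

Now fix $i$, and put
$$r_t=\frac{v_i(t)}{\alpha m_*},\qquad H_t=\frac{s\eta}\alpha m_*^{p-2}\sum_{t'<t}h(\bar\theta_{t'}).$$
Equation (9) and the bound on $M$ give
$$r_t=r_0+\sum_{t'<t}r_{t'}^{p-1}\Delta H_{t'}+o(1). \tag{7}$$
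By (3), (5) and (6), $(p-2)H_t\le1-\varepsilon+o(1)$. By (E1), $0\le r_0^{p-2}\le1+\varepsilon/2$. Therefore the bracket in
$$Q_t=r_0\big[1-(p-2)r_0^{p-2}H_t\big]^{-1/(p-2)}$$
is at least $\varepsilon/2$, and $|Q_t|\le4/\varepsilon$.

As a function of $H$, $Q$ solves $Q'=Q^{p-1}$. Since $\sum(\Delta H)^2=o(1)$, it also satisfies (7). Grönwall's inequality and $\sum|\Delta H|\le C$ yield $r_t=Q_t+o(1)$. This closes the induction.

*LSN.* By (9),
$$v_1(t+1)=(1+a_t)v_1(t)+\Delta N_1(t),\qquad a_t=\frac\eta\alpha\big[sh(\bar\theta_t)+o(1)e_t\big].$$
Here $h>0$, $\max|a_t|=o(1)$ and $\sum|a_t|\le C\log d$. The sequence $\tilde v=v_1-N_1$ satisfies $\tilde v(t+1)=(1+a_t)\tilde v(t)+a_tN_1(t)$. Thus
$$|v_1(t)|\le\exp\Big(\sum_{t'<t}a_{t'}^+\Big)\big(|v_1(0)|+C\nu\log d\big).$$
By (5) and (6),
$$\sum_{t'<t}a_{t'}^+\le\frac{(s\Psi(\bar\theta_t))^++o(1)}{\gamma^2}\le\frac{1-\varepsilon+o(1)}2\log d .$$
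This proves the bound on $v_1$ and gives $|v_1(t)|\le\alpha d^{-\varepsilon/3}$.

Each noise coordinate has relative drift $O(\eta m^2e_t/\alpha)$, which sums to $O(d^{-\varepsilon/2}\log d)$. Hence $|v_i(t)-v_i(0)|\le d^{-\varepsilon/3}|v_i(0)|+C\nu$ for $i\ge2$. The remaining claims follow. ∎

**Lemma 2.** *Suppose every unit has $sb(t_1)\in[\mu/5,1]$ and $\rho(t_1)=(1+o(1))\alpha$. With probability $1-O(1/d)$, the following hold for $t_1\le t\le T$. At most $Cn/(\eta\gamma^2)$ samples have positive loss, and every unit satisfies*
$$sb\in[\mu/5,C],\qquad \rho\le3\alpha,\qquad \|v(t)\|_\infty\le2\max_j\|v_j(t_1)\|_\infty+C\nu .$$
*On LMS with $\alpha\le c/\sqrt d$, one may take $T=\infty$.*

*Proof.* Consider the event that every sample before time $T$ satisfies
$$\|z\|_\infty\le\frac1\alpha,\qquad |v_j\cdot z|\le\frac{\mu\xi_0}{30}\cdot\frac{\|v_j\|}\alpha\quad\text{for all }j.$$
Its complement has probability at most $2Tn(k+d)e^{-c'/\alpha^2}\le1/d$, provided the constant in $T$ is small. On LMS with $\alpha\le c/\sqrt d$, it holds surely at all times. We work on this event and induct on the hypothesis $\rho\le3\alpha$.

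*Common updates.* Since $sb$ never decreases, unit $j$ is active exactly on the samples with $y=s_j$. Fix a class $y_0$. Let $\pi\ge1/3$ be the fraction of units with that sign, and let $\bar w=(\bar u,\bar v)$ be their average. On this class, $yf(x)=\pi\bar w\cdot x$. All these units therefore receive the same update
$$\frac\eta n\sum_{(x,y):\,y=y_0}g(\pi\bar w\cdot x)\,x,\qquad g(r)=\mathbf 1\{r<1\}.$$

*Counting.* A sample can have $g=1$ only if $\gamma|\bar u|\le4/\xi_0$. Each such sample increases $\gamma|\bar u|$ by at least $\eta\gamma^2\xi_0/n$, and a whole batch increases it by at most $\eta\gamma^2$. So there are at most $n_0=Cn/(\eta\gamma^2)$ such samples, and $sb\le C$.

*Drift and noise.* Fix $i$, and associate with each sample the variable
$$\zeta=\mathbf 1\{y=y_0\}\,g(\pi\bar w\cdot x)\,z_i\,\mathbf 1\{|z_i|\le1/\alpha\}.$$
Let $\bar\zeta$ be its mean given the past. Pair $z_i$ with $-z_i$ and use that $g$ is nonincreasing. This gives $\bar\zeta\,\bar v_i\le0$. Also $|\bar\zeta|\le1$.

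For $|\omega|\le\alpha/2$, the inequality $e^{r-r^2}\le1+r$ on $[-\frac12,\frac12]$ shows that $\exp\sum[\omega(\zeta-\bar\zeta)-\omega^2\zeta^2]$ is a supermartingale. Apply Ville's maximal inequality with $\omega=\pm\alpha\sqrt{\log d/n_0}$, and use $\sum\zeta^2\le n_0/\alpha^2$. With probability $1-1/d$, simultaneously for all $i$, both classes and all times covered by the induction,
$$\frac\eta n\Big|\sum(\zeta-\bar\zeta)\Big|\le\frac{C\eta}{n\alpha}\sqrt{n_0\log d}\le C\nu .$$

Thus $\bar v_i$ drifts towards zero by at most $\eta\le\nu$ per step, and its noise over any interval is $O(\nu)$. By considering the last time at which $\bar v_i\le0$, or $t_1$ if there is none, we get $\bar v_i(t)\le\max(\bar v_i(t_1),0)+C\nu$. The symmetric lower bound also holds. Hence
$$|v_{ji}(t)-v_{ji}(t_1)|=|\bar v_i(t)-\bar v_i(t_1)|\le|\bar v_i(t_1)|+C\nu .$$
This gives the coordinatewise bound. It also gives $\|v_j(t)\|\le(2+o(1))\alpha$, which closes the induction. ∎

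### A.2 Gradient Expressions

**Lemma 3.** *We always have $|K|\le\rho$. There is $\delta_0>0$ such that, whenever $m\le\delta_0$,*
$$\partial_uG=\frac\gamma2\big(\mu+O(M)\big), \tag{8}$$
$$\partial_{v_i}G=\hat v_i\Big[\hat v_i^{p-2}h(\theta)+\Lambda+O\big(m^{p-1}e^{-c\theta^2}\big)\Big]\quad(i\in I), \tag{9}$$
$$K=\rho M\big[h(\theta)/p+O(m)\big]. \tag{10}$$
*The number $\Lambda=O(Me^{-c\theta^2})$ does not depend on $i$. For $i\notin I$, $\partial_{v_i}G=\hat v_i\Lambda$.*

*Proof.* By homogeneity take $\rho=1$. Condition on $\xi$, and put $q=b\xi$ and $Z=v\cdot z$. Let $F_\pm$ be the distribution function of $Z$ in each class, and $F_{\pm,i}$ that of $Z-v_iz_i$. Set $D=F_+-F_-$ and $D_i=F_{+,i}-F_{-,i}$. Below, $O_q(X)$ means $O(Xe^{-cq^2})$.

Replace the laws of the slab coordinates one at a time. At coordinate $l$, expand in $v_lz_l$. The Taylor terms of degree below $p$ cancel, and Lemma 4 bounds the remainder. This gives
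$$D^{(r)}(q),\ D_i^{(r)}(q)=O_q(M)\qquad(r=0,1,2). \tag{11}$$

Since $Z$ is symmetric, $\partial_uG=\frac\gamma2\mathbb E[\xi(1+D(q))]$. This proves (8).

Symmetry also shows that $\mathbb E_\pm[z_i\mathbf 1\{q+Z>0\}]$ is even in $q$. For $i\in I$, it follows that $2\partial_{v_i}G$ is the average over $\xi$ of
$$(\mathbb E_+-\mathbb E_-)\big[z_iF_{+,i}(q+v_iz_i)\big]+\mathbb E_-\big[z_iD_i(q+v_iz_i)\big].$$
By Taylor's formula and Lemma 4, the first term is
$$\frac{\kappa v_i^{p-1}}{(p-1)!}\big[\varphi^{(p-2)}(q)+O_q(m)\big].$$
By (11), the second is $v_iD_i'(q)+O_q(v_i^2M)$. Moreover,
$$D'(q)=(\mathbb E_+-\mathbb E_-)F_{+,i}'(q-v_iz_i)+\mathbb E_-D_i'(q-v_iz_i)=D_i'(q)+O_q(m^p+mM).$$
Since $mM\le m^{p-1}$ and $\xi\ge\xi_0$, we obtain (9) with $\Lambda=\frac12\mathbb ED'(q)$. For $i\notin I$, Gaussian integration by parts gives $\mathbb E_\pm[z_i\mathbf 1\{q+Z>0\}]=v_iF_\pm'(q)$, as required.

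Finally, the identity $\mathrm{ReLU}(r)=(r+|r|)/2$ gives
$$K=\tfrac14\,\mathbb E_\xi\big(\mathbb E_+|q+Z|-\mathbb E_-|q+Z|\big),$$
so $|K|\le1$. If $Z'$ is symmetric with distribution function $F$, the $p$th derivative of $q\mapsto\mathbb E|q+Z'|$ is $2F^{(p-1)}(q)$. Replacing coordinate $l$ therefore changes this expectation by $2\kappa v_l^p[\varphi^{(p-2)}(q)+O(m)]/p!$. Summing over $l$ proves (10). ∎

### A.3 Miscellaneous Lemmas

**Lemma 4.** *Let $\|v\|=1$ and $m\le\delta_0$, with $\delta_0$ small. On LMS, let $F$ be the distribution function of $\sum v_lz_l$, where at most two indices are omitted and the $z_l$ are independent, each with law $P_+$ or $P_-$. On LSN, let $F$ be that of $\sum_{l\ge2}v_lz_l$. Then*
$$|F^{(r)}(q)-\varphi^{(r-1)}(q)|\le Cme^{-cq^2}\qquad(1\le r\le p+2).$$

*Proof.* On LSN, $F(q)=\Phi(q/\sqrt{1-m^2})$ and the claim is immediate.

On LMS, let $\chi$ be the characteristic function of $P_\pm$. Then $|\chi(\omega)-e^{-\omega^2/2}|\le C\omega^4$ and $|\chi(\omega)|\le(1+c\omega^2)^{-1/2}$. The second bound follows from the variance near zero, from bounded variation at infinity, and from $|\chi|<1$ in between. By concavity of the logarithm,
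$$|\chi(v_l\omega)|\le(1+c\delta_0^2\omega^2)^{-v_l^2/(2\delta_0^2)}.$$
The same bound holds for $e^{-v_l^2\omega^2/2}$. For small $\delta_0$, any product of such factors that omits at most three indices is $O((1+|\omega|)^{-p-10})$.

By telescoping, the characteristic function of $F$ differs from $e^{-\omega^2/2}$ by $O(m^2(1+|\omega|)^{-p-6})$. Fourier inversion gives $\|F^{(r)}-\varphi^{(r-1)}\|_\infty\le Cm^2$ for $1\le r\le p+3$.

Hoeffding's inequality gives $1-F(q)\le e^{-cq^2}$ for $q\ge0$. The Landau–Kolmogorov inequality on a half-line [13] states that $\|\psi^{(r)}\|_\infty\le C_\ell\|\psi\|_\infty^{1-r/\ell}\|\psi^{(\ell)}\|_\infty^{r/\ell}$ for $0<r<\ell$. Apply it to $1-F$ on $[q,\infty)$ with $\ell=p+3$, and use symmetry for $q<0$. This bounds $|F^{(r)}(q)|$, and hence the difference in the lemma, by $Ce^{-cq^2}$. The geometric mean of the two bounds proves the claim. ∎

**Lemma 5.** *LMS-5 and LMS-7 have $p=4$, and for every even $p\ge4$ there is a $(p+1)$-slab block of order $p$. A dataset is regular if it is LSN, if $\xi\equiv1$, or if $p=4$ and $\xi$ is uniform on $[\xi_0,1]$.*

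*Proof.* Measure the slab centres in units of their spacing. With the variance-matching weights of [1], their fourth moments in the two classes are $1$ and $4$ for 5-slabs, and $11$ and $8$ for 7-slabs. Adding the same uniform offset to both classes preserves the first nonzero moment difference.

For general $p$, place slabs at $j-p/2$ for $0\le j\le p$, with weights proportional to $\binom pj$ and labels $(-1)^j$. The $p$th finite difference annihilates polynomials of degree below $p$ and none of degree $p$, so the order is $p$.

On LSN, $h>0$, which gives regularity. On LMS with $\xi\equiv1$, $\Psi$ is a multiple of $\psi=\varphi^{(p-3)}$, and $\psi''+\theta\psi'+(p-2)\psi=0$. As in Sonin's classical argument, $\psi'^2+(p-2)\psi^2$ is nonincreasing for $\theta\ge0$, so the first extremum is the largest. In the last case, $\Psi$ is a multiple of $\Phi(\theta)-\Phi(\xi_0\theta)$, which is positive and has one critical point. ∎

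## B Proof of Theorem 2

**Proof sketch.** Below the threshold, a slab weight of a suitable unit reaches a constant fraction of $\rho$ (Lemma 6). The ratio $R=sG/\|w\|$ then exceeds its value $\mu\gamma/2$ in the linear direction. This ratio is almost nondecreasing (Lemma 7), so the unit cannot return to that direction.

We work with the decoupled process. Call a unit *favoured* if $sh(0)>0$. Fix $\theta_0>0$ such that $|\Psi|\le\lambda^2\Psi_*/2$ on $[0,\theta_0]$, and let $t_0$ be the last time with $\bar\theta_t\le\theta_0$.

*Proof of Theorem 2.* Lemma 1 applies up to $t_0$ with $\varepsilon=1/2$. Together with (10), it shows that at time $t_0$ every unit has $sb\asymp\alpha$, $\rho\asymp\alpha$ and $K=o(\alpha)$.

Once $sb>0$, a unit is active on class $s$ with probability at least $1/2$, given $\xi$. Hence $\partial_uG\ge\gamma\mu/4$, and by (E2),
$$sb(t)\asymp\gamma^2\eta t\qquad(t_0\le t\le t_1). \tag{12}$$

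We have $|b|\le\gamma\|w\|\le|b|+\gamma\rho$ and $\gamma=o(1)$. Therefore $R(t_0)\ge\gamma(\mu/2-o(1))$. Whenever $R\ge0$ and $sb>0$,
$$sK=R\|w\|-\mu|b|/2\ge(R/\gamma-\mu/2)|b|. \tag{13}$$
Lemma 7 now gives $sK\ge-o(|b|)$ on $[t_0,t_1]$. The only units not covered by that lemma are those with $s=-1$ on LSN. For them (5) always holds, so Lemma 1 and (10) give the same bound.

By Lemma 6 and Markov's inequality, with probability $1-o(1)$ at least $k/4$ units reach a time $t_e$ with $R(t_e)\ge\gamma(\mu/2+c)$. By Lemma 7 and (13), these units satisfy $sK\ge c|b|$ on $[t_e,t_1]$, after decreasing $c$.

For these units, (12) gives $\rho(t_1)\ge|K(t_1)|\ge c$. So $t_*\le t_1$ for the decoupled process, which agrees with SGD up to $t_*$. This proves (a).

Since $\|\nabla G\|\le C$, (E2) gives $\eta t_*\ge c\log^{-2/3}d$. Under the assumption in (b), $\eta t_e\le C\alpha/\gamma^2\le C\log^{-3/4}d$, so $t_e<t_*$. By (12), at time $t_*$,
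$$\mathbb E_{\rm rand}[yf]=\frac1k\sum_j\frac{\mu s_jb_j}2\asymp\gamma^2\eta t_*,\qquad \mathbb E[yf]-\mathbb E_{\rm rand}[yf]=\frac1k\sum_js_jK_j\ge c\gamma^2\eta t_* .$$
This proves (b). ∎

### B.1 Growth of One Slab Weight

**Lemma 6.** *For each favoured unit, with probability $1-o(1)$ there is a time $t_e\in(t_0,\,C\alpha/(\eta\gamma^2)]$ at which $sK\ge c\alpha$ and $|b|,\rho\le C\alpha$.*

*Proof.* By regularity, we can fix $\theta_1<\theta^\circ$ with $|\Psi(\theta_1)|>\lambda^2\Psi_*$. The function $sh$ is bounded below by a positive constant on a neighbourhood of $[0,\theta_1]$. Let $\delta>0$ be a small constant, on which the $O(\cdot)$ terms below do not depend. Let $t_e$ be the first time at which $m\ge\delta$ or $\bar\theta_t\ge\theta_1$.

*Initialization.* Let coordinate 1 carry the largest initial slab weight, and let $m_0$ be the initial value of $m$. On LSN, $m_0\ge d^{-1/2}/\log d$ with probability $1-o(1)$.

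On LMS, put $Y_i=|v_1/v_i|^{p-2}-1$ for $i\ne1$. With probability $1-o(1)$:

- $m_0=(1+o(1))m_*$ and $\min_i|v_i(0)|\ge\alpha d^{-2}$;
- at most $d^{4/5}$ coordinates have $|v_i(0)|>|v_1(0)|/2$;
- $\min_iY_i(0)\ge\log^{-2}d$.

The first two statements follow from elementary Gaussian estimates and $k=d^{o(1)}$. For the third, the gap between the two largest of $d$ absolute standard Gaussians, multiplied by $\sqrt{2\log d}$, converges to an exponential law [14].

Use (E1) for the coordinates with $|v_i(0)|\le|v_1(0)|/2$, and the last two statements for the others. This gives
$$m_0^2\sum_{i\ne1}Y_i(0)^{-p/(p-2)}\le Cm_0^2\Big(\frac d{\log^{p/2}d}+d^{4/5}\log^4d\Big)=o(1). \tag{14}$$

*Removing the noise.* By (E2) and the bound on $\eta$, $\|N\|_\infty\le\alpha d^{-10p}$. The induction below keeps $\rho\asymp\alpha$ and all slab weights above $\alpha d^{-3}$ in absolute value. Evaluating the right sides of (8)–(10) at $w-N$, with the same $\Lambda$, thus changes them by less than their error terms. We may therefore follow $w-N$, which has no martingale increments, and we again call it $w$.

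*Induction.* Define $\tau_0=0$ and $\Delta\tau=\eta\,sh(\theta)m^{p-2}/\rho$. We claim that, up to $t_e$,
$$\Big|\log\frac\rho\alpha\Big|\le\sqrt\delta,\qquad \Big|\log\frac{v_1}{v_1(0)}-\tau\Big|\le\sqrt\delta,\qquad \Big|\log\frac{Y_i}{Y_i(0)}-(p-2)\tau\Big|\le\sqrt\delta, \tag{15}$$
where the last condition is absent on LSN.

Assume (15) at earlier times. Then $m=m_0e^{\tau+O(\sqrt\delta)}$, and each slab weight is at least a constant times its initial size. By (8), $\theta=\bar\theta+O(\sqrt\delta)$. In particular, $\Delta\tau\asymp\eta m^{p-2}/\alpha$ and $\Delta\tau\le m$.

Put $E=m+M/m^{p-2}$. Equation (9) gives
$$\Delta\log\rho=O(E)\Delta\tau,\qquad \Delta\log|v_1|=(1+O(E))\Delta\tau .$$
The common term $\Lambda$ cancels in the ratio $v_1/v_i$, so
$$\Delta\log(1+Y_i)=\Big[\frac{(p-2)Y_i}{1+Y_i}+O(m)\Big]\Delta\tau .$$
It follows that $\Delta\log Y_i=[p-2+O(m+m/Y_i)]\Delta\tau$.

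We now sum the errors. Since $m\asymp m_0e^\tau$ and $m<\delta$, we have $\sum m\,\Delta\tau=O(\delta)$. On LSN, $M=m^2$, so this suffices. On LMS, (14) and (15) give
$$\frac m{Y_i}\le Cm_0(\log^2d)\,e^{-(p-3)\tau},$$
$$\frac M{m^{p-2}}=m^2\Big(1+\sum_{i\ne1}(1+Y_i)^{-p/(p-2)}\Big)\le m^2+o(1)e^{-(p-2)\tau}.$$
Thus all accumulated errors are $O(\delta)+o(1)$. This proves (15) for small $\delta$.

*The stopping time.* Suppose that $\bar\theta$ reaches $\theta_1$ while $m<\delta$. By (6) and (15),
$$\sum e^{-(p-2)\tau}\Delta\tau=(1+O(\sqrt\delta))\,m_0^{p-2}\,\frac{|\Psi(\theta_1)|}{\lambda^2\gamma_*^2}.$$
On LMS, the left side is at most $(1+o(1))/(p-2)$. For small $\delta$, the right side is at least $(1+c)/(p-2)$, a contradiction. On LSN, the identity gives $\tau\ge(\frac12+c)\log d$, which forces $m>1$, again a contradiction.

Hence $m(t_e)\in[\delta,2\delta]$. Since $M\ge\delta^p$, (10) gives $sK\ge c\alpha$. The bounds on $t_e$, $b$ and $\rho$ follow from $\bar\theta_{t_e}\le\theta_1+o(1)$ and (15). Finally, $t_e>t_0$ because $m=o(1)$ up to $t_0$. ∎

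### B.2 Monotonicity of the Normalized Correlation

For gradient flow, the monotonicity of $R$ is the mechanism behind early alignment [4]. We need a discrete version.

**Lemma 7.** *Consider any unit on LMS, or a unit with $s=1$ on LSN. Given $sb(t_0)\ge c\alpha$, with probability $1-O(1/d)$,*
$$R(t)\ge R(t')-o(\gamma)\qquad\text{for all }t_0\le t'\le t\le t_1.$$

*Proof.* Throughout this interval, $|b|\ge c\alpha$ and $\|w\|\ge c\alpha$. We first show that
$$\Pr\big(|w\cdot x|\le r\mid y=-s\big)\le Cdr/\alpha. \tag{16}$$
We may assume $r<\xi_0|b|/2$. On LSN, $v\cdot z$ is a centred Gaussian in the negative class. Whatever its variance, its density at distance at least $\xi_0|b|/2$ from zero is at most $C/|b|$. On LMS, if $\|v\|_\infty\ge c|b|/d$, then $v\cdot z$ has density at most $Cd/|b|$. Otherwise $|v\cdot z|\le\xi_0|b|/2$, and the probability is zero. This proves (16).

With probability $1-O(1/d)$, all samples have $\|x\|\le d$, so $\|\Delta w\|\le\eta d$. The part of $sG$ coming from class $s$ is convex in $w$. For the other class, the error in linearizing the ReLU is at most $|\Delta w\cdot x|\,\mathbf 1\{|w\cdot x|\le|\Delta w\cdot x|\}$. By (16) and the exponentially small tail of $\|x\|$ beyond $d$,
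$$sG(w+\Delta w)\ge sG(w)+s\nabla G\cdot\Delta w-C\eta^2d^5/\alpha .$$
Dividing by $\|w+\Delta w\|$ gives
$$\Delta R\ge J\cdot\Delta w-\frac{C\eta^2d^5}{\alpha^2},\qquad J=\frac{s\nabla G-Rw/\|w\|}{\|w\|}.$$

Since $w\cdot\nabla G=G$, the conditional mean of $J\cdot\Delta w$ is $\eta(\|\nabla G\|^2-R^2)/\|w\|$, which is nonnegative by Cauchy–Schwarz. Over $t_1$ steps, its martingale part has variance at most $C\eta d/(\alpha^2\gamma^2)$. By Doob's inequality and the bound on $\eta$, that part stays below $\gamma/d$ with probability $1-O(1/d)$. The remainders sum to at most $C\eta d^5/(\alpha^2\gamma^2)=o(\gamma)$. ∎

## C Proofs of Propositions 1–3

*Proof of Proposition 1.* The factor $\mathbf 1\{yf<1\}$ becomes $g(yf)$, where $g(r)=2/(1+e^r)$. Let $t_1'\le t_1$ be the first time with $\bar\theta_t\ge\log^2d$. Define the martingale in (4) along the actual trajectory. Then (E2) and (E3) still hold, and with probability $1-1/d$ all samples up to $t_1'$ have $\|z\|_\infty\le C\sqrt{\log d}$.

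As long as the conclusions of Lemma 1 hold and $t\le t_1'$, we have $g=1+O(\alpha\log^2d)$ on every sample. The total effect of $g-1$ on any coordinate is at most
$$C\eta t_1'\,\alpha\log^{5/2}d\le C\alpha^2\gamma^{-2}\log^{9/2}d\le\nu .$$
Absorb this into $N$. By induction, Lemma 1 applies up to $t_1'$, and $sb(t_1')\ge\frac12\alpha\log^2d$.

Now run the proof of Lemma 2 from $t_1'$, with $\log^2d$ in place of $1/\alpha$ in the sample bounds and in the truncation. The activation pattern again follows the class, and $g$ is again nonincreasing. Only the counting step changes. Once $\gamma|\bar u|\ge C\log^4d$, we have $g\le1/T$, so $\gamma|\bar u|=O(\log^4d)$ throughout. Hence $\sum g^2\le2\sum g\le Cn\log^4d/(\eta\gamma^2)$. Using this value for $n_0$, the noise bound becomes $C\alpha\nu\log^4d\le\nu$. Parts (a) and (c) follow as before. ∎

*Proof of Proposition 2.* The assumption on $n$ makes the accumulated sampling noise $O(\alpha/\sqrt d)$ in every coordinate. At initialization, $m\le C\sqrt{\log d/d}$. By Lemma 3, the first step gives $sb=(1+o(1))\mu\eta\gamma^2/2$, and its drift in $v$ has norm at most $C\eta\sqrt{\log d/d}$.

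Suppose the stated bounds hold at a time $1\le t<t_1$. Then $\rho\le C|b|/\log d$. By (E3), every sample has positive loss, and each unit is active exactly on its own class. The next increment of $v$ is $\frac\eta n\sum\mathbf 1\{y=s\}z$, which has mean zero. The increment of $sb$ is $(1+o(1))\mu\eta\gamma^2/2$. The bounds therefore persist. By Hoeffding's inequality, the test error is at most $2ke^{-c\log^2d}$. ∎

*Proof of Proposition 3.* Let there be $\ell\le d/16$ samples. Gradient steps give $w_j-w_j(0)=\sum_{a\le\ell}\omega_ax^{(a)}$ for some $\omega\in\mathbb R^\ell$.

The noise coordinates of the samples form a $(d-1)\times\ell$ standard Gaussian matrix. Its least singular value is at least $\sqrt{d-1}-\sqrt\ell-r$ with probability $1-e^{-r^2/2}$ [15]. With probability $1-e^{-cd}$, it is therefore at least $\sqrt d/2$, and
$$|u_j-u_j(0)|\le\gamma\sqrt\ell\,\|\omega\|\le\frac\gamma2\|v_j-v_j(0)\|.$$
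With the same probability, $\|w_j(0)\|\le2\alpha$ for all $j$. Hence $\|v_j\|\le3\alpha$ forces $\gamma|u_j|=O(\alpha)=o(1)$. ∎
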